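\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Pt}{\tilde{\mathsf{P}}}
\newcommand{\Pn}{\mathsf{P}_n}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A telescoping proof of the efficient influence function for
transported (in)direct effects under intermediate confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct and indirect effects in a target population can be estimated with
outcome data from another population. Rudolph and D\'iaz gave the efficient
influence function for this problem, allowing for an intermediate confounder
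and multiple mediators. We give a short and complete proof of their theorem.
The influence function consists of four weighted residuals that telescope.
Taking the weights from one distribution and the residuals from another gives
an exact formula for the change in the parameter, and the theorem follows from
continuity of the weights. The proof covers discrete and continuous variables
alike. It differentiates no nuisance parameter and needs no remainder
calculation. We also prove asymptotic normality of the associated estimators,
after adding a necessary term to the original rate condition.
\end{abstract}

\section{Introduction}

An effect measured at one site need not carry over to another. Transported
stochastic direct and indirect effects predict how a treatment would act at a
target site by combining its covariate, confounder and mediator distributions
with an outcome regression learned elsewhere. Building on the non-transported
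case \citep{diaz2021}, \citet{rd2020} obtained the efficient influence function
(EIF) of these effects. This is their Theorem~1, on which their estimators rest.
Their proof applies the delta method to discrete data, and leaves both the
algebra and the passage to general data to the reader.
\citet{rwd2022} later re-parameterized the formula.

Several other routes to such a result are available. One can differentiate each
conditional density along a submodel and rewrite each resulting term as an inner
product with the score, as \citet{levy2019} and \citet{rlv2019} do when the
mediator distribution is treated as known. Discrete derivative rules and point
mass contamination \citep{kennedy2022,hines2022,balkus2026} quickly produce a
candidate, which must then be verified for general data. A second-order von Mises
expansion provides such a verification; \citet{liu2024} give one for
non-transported effects, with the data augmented by a second copy of the
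confounder. The chain rule of \citet{luedtke2024} rests on differentiability
results for Hilbert-valued parameters. Closest in logic to our argument,
\citet{chen2026} show that a Neyman orthogonal estimating function yields an
influence function, assuming among other things that the nuisance parameters are
differentiable along submodels. Each route requires either derivatives of the
nuisance parameters or the analysis of a remainder.

We need neither. For two distributions $\P$ and $\Pt$ we show that
\begin{equation}\label{eq:exact}
\theta(\Pt)-\theta(\P)=\int\tilde D\dd(\Pt-\P),
\end{equation}
where $\tilde D$ is the claimed EIF with its weights computed under $\Pt$ and its
residuals under $\P$. Since $\tilde D$ tends to the claimed EIF as $\Pt$
approaches $\P$, this identifies the derivative.

The ingredients have precedents. Telescoping weighted residuals underlie doubly
robust estimation \citep{bang2005} and the performance difference lemma of
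\citet{kakade2002}. Obtaining a derivative from a continuous slope is
Carath\'eodory's formulation of differentiability \citep[see][]{kuhn1991}. The
step specific to this problem is to treat the mediator density in the
confounder term of the EIF as part of the weight. This makes \eqref{eq:exact}
exact, even though the parameter integrates over the confounder and the mediator
independently. We have not seen the theorem proved in this way.

Section~2 sets out notation and assumptions. Section~3 states the theorem and
explains the argument. Section~4 treats the estimators, Section~5 shows by
example why their rate condition must be amended, and Section~6 concludes.
Appendix~A contains the entire proof of the main theorem, and the other
appendices contain supplements that it does not use. References to
\citet{rd2020} are to the June 2020 preprint; we have not compared it with the
journal version.

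\section{Notation and definition of the parameter}

We observe $O=(S,W,A,Z,M,SY)\sim\P$. Here $S=1$ marks the source population and
$S=0$ the target, $W$ are covariates, $A$ is a categorical treatment, $Z$ is an
intermediate confounder, $M$ is a mediator, and $Y$ is the outcome. The variables
$W$, $Z$ and $M$ may be of any type and dimension. The model is nonparametric and
dominated by a product $\nu$ of $\sigma$-finite measures. We write $p$ for the
density of $\P$ and for its marginal and conditional densities, and
$\P f=\int f\dd\P$.

Fix treatment values $a'$ and $a^\star$, possibly equal, and define
\begin{align*}
t&=\P(S=0), & g(a\mid w)&=\P(A=a\mid w,S=0),\\
q(z\mid w)&=p(z\mid a',w,S=0), & p^\star(m\mid w)&=p(m\mid a^\star,w,S=0),\\
b(z,m,w)&=\E(Y\mid a',z,m,w,S=1), & c(z,m,w)&=\P(S=1\mid a',z,m,w).
\end{align*}
Arguments are dropped when they are clear.

\subsection{Transported stochastic (in)direct effects}

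Let $\Pi$ be the distribution of $(Z,M,W)$ with density
\[
\pi(z,m,w)=q(z\mid w)\,p^\star(m\mid w)\,p(w\mid S=0).
\]
The parameter is $\theta=\theta(\P)=\Pi b$. Under the causal assumptions of
\citet{rd2020}, the transported direct and indirect effects are differences of
such parameters. Those assumptions play no part in what follows. We require only
\begin{enumerate}[({A}1)]
\item $t>0$ and, $\Pi$-almost everywhere, $g(a'\mid w)>0$, $g(a^\star\mid w)>0$
and $p(s,a',z,m,w)>0$ for $s=0,1$;
\item $\Pi|b|<\infty$, and the function $D$ in \eqref{eq:eif} below has
$\P D^2<\infty$.
\end{enumerate}
These conditions make the original statement meaningful. Condition (A1) follows
from the original positivity assumption together with overlap with the source
population, without which $b$ is undefined where it is needed. Condition (A2)
says that $\theta$ exists and that the claimed efficiency bound is finite.

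\section{Efficient influence function for $\theta$}

We use the standard definition \citep[Section~25.3]{vdv1998}. For bounded $f$
with $\P f=0$, the path $\dd\P_\epsilon=(1+\epsilon f)\dd\P$ has score $f$. These
scores are dense in the space $L^2_0(\P)$ of mean-zero, square-integrable
functions. The EIF is the function $D\in L_0^2(\P)$, necessarily unique, such that
\begin{equation}\label{eq:def}
\frac{\mathrm d}{\mathrm d\epsilon}\theta(\P_\epsilon)\Big|_{\epsilon=0}=\P(Df)
\quad\text{for all such }f.
\end{equation}
If the model is limited to continuous densities on a Euclidean sample space, take
$f$ continuous as well; these scores are still dense.

\begin{theorem}[Efficient influence function; \citealp{rd2020}]\label{theo:eif}
Define $h(z,m,w)=p^\star(m\mid w)/p(m\mid a',z,w,S=0)$ and
\[
u(z,w)=\int b\,p^\star\dd\nu(m),\qquad
k(m,w)=\int b\,q\dd\nu(z),\qquad
v(w)=\int b\,q\,p^\star\dd\nu(z,m).
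\]
Under (A1) and (A2), the EIF of $\theta$ in the nonparametric model is
\begin{equation}\label{eq:eif}
D(o)=\alpha_Y\{y-b\}+\alpha_Z\Big\{u-\int u\,q\dd\nu(z)\Big\}
+\alpha_M\{k-v\}+\alpha_W\{v-\theta\},
\end{equation}
with weights
\begin{align*}
\alpha_Y&=\frac{\one\{s=1,a=a'\}}{t\,g(a'\mid w)}\,\frac{1-c}{c}\,h, &
\alpha_Z&=\frac{\one\{s=0,a=a'\}}{t\,g(a'\mid w)},\\
\alpha_M&=\frac{\one\{s=0,a=a^\star\}}{t\,g(a^\star\mid w)}, &
\alpha_W&=\frac{\one\{s=0\}}{t},
\end{align*}
where $\alpha_Y=0$ wherever $\pi=0$.
\end{theorem}

The proof rests on the decomposition
\[
y-\theta=(y-b)+(b-k)+(k-v)+(v-\theta).
\]
Under $\P$, each residual on the right has mean zero in one variable: $y$, $z$,
$m$ and $w$, respectively. Weighted with the weights of any other distribution
$\Pt$, the residuals therefore still have mean zero under $\P$. Under $\Pt$, the
same weights turn all four means into integrals with respect to one
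distribution, so the sum collapses to $\theta(\Pt)-\theta(\P)$. Subtracting these
two facts gives \eqref{eq:exact}.

Some authors ask that \eqref{eq:def} hold along every path that is differentiable
in quadratic mean. That needs further restrictions, since it fails even for the
mean of an unbounded variable. Under the usual ones it also follows from
\eqref{eq:exact}.

\begin{proposition}[Arbitrary smooth paths]\label{prop:paths}
Suppose in addition that $Y$ has a fixed bounded range and that the four weights
at $\P$ are bounded. Then \eqref{eq:def} holds along every path of distributions
satisfying (A1) that is differentiable in quadratic mean at $\P$, with $f$ its
score.
\end{proposition}

\section{Estimators}

The estimators of \citet{rd2020} avoid mediator densities. Let
$e(a\mid m,w)=\P(A=a\mid m,w,S=0)$ and $r(z\mid m,w)=p(z\mid a',m,w,S=0)$. Bayes'
rule gives
\[
\frac{p^\star(m\mid w)}{p(m\mid a',w,S=0)}
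=\frac{e(a^\star\mid m,w)\,g(a'\mid w)}{e(a'\mid m,w)\,g(a^\star\mid w)},
\qquad
\frac{p(m\mid a',w,S=0)}{p(m\mid a',z,w,S=0)}=\frac qr .
\]
The product of these two ratios is $h$, so
\begin{equation}\label{eq:param}
\alpha_Y=\frac{\one\{s=1,a=a'\}}{t\,g(a^\star\mid w)}\,
\frac{1-c}{c}\,\frac qr\,\frac{e(a^\star\mid m,w)}{e(a'\mid m,w)}.
\end{equation}
Put $\eta=(c,g,e,q,r,b,u,v)$. For a working value $\eta_1$, let
$D_{\eta_1,\theta}$ be \eqref{eq:eif} evaluated at $\eta_1$, using
\eqref{eq:param} and $k_1=\int b_1q_1\dd\nu(z)$. We keep $t$ at its true value,
since it only rescales the estimating equation.

In this section we assume the usual bounds for a Cauchy--Schwarz argument:
\begin{enumerate}[({A}3)]
\item For a fixed $\kappa>0$, the quantities $|Y|,|b_1|,|u_1|,|v_1|$ are at most
$1/\kappa$, and the true and working values of $c,1-c,g,e,q,r$ lie in
$[\kappa,1/\kappa]$, for $a\in\{a',a^\star\}$ and $z$ in the range of $Z$.
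\end{enumerate}
Let $\|\cdot\|$ be the $L^2(\P)$ norm, summed over $a\in\{a',a^\star\}$ for $g$
and $e$. The second-order term in \citet{rd2020} is, up to a constant,
\begin{align*}
R(\eta_1,\eta)={}&\|v_1-v\|\,\|g_1-g\|+\|u_1-u\|\,\|q_1-q\|\\
&+\|b_1-b\|\big\{\|c_1-c\|+\|q_1-q\|+\|r_1-r\|+\|e_1-e\|\big\}.
\end{align*}
We need one more product, and set
$R^+(\eta_1,\eta)=R(\eta_1,\eta)+\|g_1-g\|\,\|q_1-q\|$.

\begin{lemma}[Multiple robustness]\label{lemma:robust}
Under (A1) and (A3), $|\P D_{\eta_1,\theta}|\le C\,R^+(\eta_1,\eta)$, where $C$
depends only on $\kappa$ and $t$.
\end{lemma}

Let $\Pn$ be the empirical distribution of $n$ independent observations. The
one-step estimator solves $\Pn D_{\hat\eta,\hat\theta}=0$. The targeted minimum
loss-based estimator solves the same equation up to $o_P(n^{-1/2})$ by
construction, with $\hat\eta$ its final fit. The next result thus applies to both.

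\begin{theorem}[Asymptotic normality and efficiency]\label{theo:asymp}
Assume (A1), and (A3) with $\eta_1=\hat\eta$. Suppose that
\begin{enumerate}[(i)]
\item $\Pn D_{\hat\eta,\hat\theta}=o_P(n^{-1/2})$;
\item $D_{\hat\eta,\theta}$ belongs to a fixed $\P$-Donsker class, and
$\|D_{\hat\eta,\theta}-D\|\to0$ in probability;
\item $R^+(\hat\eta,\eta)=o_P(n^{-1/2})$.
\end{enumerate}
Then $\hat\theta-\theta=\Pn D+o_P(n^{-1/2})$, and $\sqrt n(\hat\theta-\theta)$
converges in distribution to $N(0,\P D^2)$.
\end{theorem}

This is Theorem~2 of \citet{rd2020} with the bounds (A3) made explicit and with
two amendments: $R^+$ replaces $R$, and the limit of $D_{\hat\eta,\theta}$ must be
the true $D$. The next section shows that neither amendment can be dropped.

\section{Illustrative example}

Let $W$ be constant, let $S,A,Z,M$ be independent Bernoulli$(1/2)$ variables, and
let $Y=Z+U$, where $U$ is an independent symmetric sign. Take $a'=1$ and
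$a^\star=0$. Then $b=u=z$ and $v=\theta=1/2$.

Let $\eta_1$ equal $\eta$, except that $g_1$ and $q_1$ both give probability
$1/2+\delta$ to the value $1$. Then $R(\eta_1,\eta)=0$. The first and last terms
of $D_{\eta_1,\theta}$ have mean zero, and the middle two give
\[
\P D_{\eta_1,\theta}=-\frac{\delta}{1+2\delta}+\frac{\delta}{1-2\delta}
=\frac{4\delta^2}{1-4\delta^2}.
\]
Hence correct specification of $(b,u,v)$ does not suffice for an unbiased
estimating equation. This is one of the six cases in Lemma~2 of \citet{rd2020};
the other five follow from Lemma~\ref{lemma:robust}. The discrepancy arises in
their appendix, where the $Z$ term is divided by $g_1(a^\star\mid w)$ instead of
$g_1(a'\mid w)$.

Now use this $\eta_1$ as $\hat\eta$, with $\delta=n^{-1/8}/4$. Then $\hat\eta$ is
consistent, $R=0$, and the Donsker condition holds because the sample space is
finite. Yet $\sqrt n\,\P D_{\hat\eta,\theta}\to\infty$, so by \eqref{eq:expand}
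below the one-step estimator has $\sqrt n(\hat\theta-\theta)\to\infty$ in
probability.

Finally, let $\hat\eta$ equal $\eta$ except for a fixed constant
$\hat c\ne1/2$. Then $R^+=0$, but the first term of $D$ is multiplied by
$(1-\hat c)/\hat c$. The asymptotic variance therefore differs from $\P D^2$.

\section{Conclusions}

The EIF for transported stochastic (in)direct effects follows from a telescoping
sum and continuity of inverse probability weights. The argument holds for a
general dominating measure, under positivity and the integrability needed to
state the result. The EIF of \citet{rd2020} is confirmed as stated. The rate
condition for their estimators needs, in addition, the product of the errors in
the treatment mechanism and the confounder distribution. That product vanishes
when the treatment mechanism is known and used, as it can be in a randomized
trial.

\begin{thebibliography}{99}

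\bibitem[Balkus et~al.(2026)]{balkus2026}
Balkus, S.~V., Testa, C. and Hejazi, N.~S. (2026) A Riesz representer perspective
on targeted learning. arXiv:2604.21721.

\bibitem[Bang and Robins(2005)]{bang2005}
Bang, H. and Robins, J.~M. (2005) Doubly robust estimation in missing data and
causal inference models. \emph{Biometrics}, \textbf{61}, 962--973.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, Y., Kennedy, E.~H. and Balakrishnan, S. (2026) On the equivalence between
Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

\bibitem[D\'iaz et~al.(2021)]{diaz2021}
D\'iaz, I., Hejazi, N.~S., Rudolph, K.~E. and van der Laan, M.~J. (2021)
Nonparametric efficient causal mediation with intermediate confounders.
\emph{Biometrika}, \textbf{108}, 627--641.

\bibitem[Hines et~al.(2022)]{hines2022}
Hines, O., Dukes, O., Diaz-Ordaz, K. and Vansteelandt, S. (2022) Demystifying
statistical learning based on efficient influence functions. \emph{The American
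Statistician}, \textbf{76}, 292--304.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade, S. and Langford, J. (2002) Approximately optimal approximate
reinforcement learning. In \emph{Proceedings of the 19th International Conference
on Machine Learning}, 267--274.

\bibitem[Kennedy(2022)]{kennedy2022}
Kennedy, E.~H. (2022) Semiparametric doubly robust targeted double machine
learning: a review. arXiv:2203.06469.

\bibitem[Kuhn(1991)]{kuhn1991}
Kuhn, S. (1991) The derivative \`a la Carath\'eodory. \emph{American Mathematical
Monthly}, \textbf{98}, 40--44.

\bibitem[Levy(2019)]{levy2019}
Levy, J. (2019) Tutorial: deriving the efficient influence curve for large
models. arXiv:1903.01706.

\bibitem[Liu et~al.(2024)]{liu2024}
Liu, R., Williams, N.~T., Rudolph, K.~E. and D\'iaz, I. (2024) General targeted
machine learning for modern causal mediation analysis. arXiv:2408.14620.

\bibitem[Luedtke(2024)]{luedtke2024}
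Luedtke, A. (2024) Simplifying debiased inference via automatic differentiation
and probabilistic programming. arXiv:2405.08675.

\bibitem[Luedtke and Chung(2024)]{lc2024}
Luedtke, A. and Chung, I. (2024) One-step estimation of differentiable
Hilbert-valued parameters. \emph{Annals of Statistics}, \textbf{52}.
arXiv:2303.16711.

\bibitem[Rudolph and D\'iaz(2020)]{rd2020}
Rudolph, K.~E. and D\'iaz, I. (2020) Efficiently transporting causal (in)direct
effects to new populations under intermediate confounding and with multiple
mediators. arXiv:2006.07708. Journal version: \emph{Biostatistics}, \textbf{23}
(2022).

\bibitem[Rudolph et~al.(2019)]{rlv2019}
Rudolph, K.~E., Levy, J. and van der Laan, M.~J. (2019) Transporting stochastic
direct and indirect effects to new populations. arXiv:1903.03690.

\bibitem[Rudolph et~al.(2022)]{rwd2022}
Rudolph, K.~E., Williams, N.~T. and D\'iaz, I. (2022) Nonparametric estimators of
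interventional (transported) direct and indirect effects that accommodate
multiple mediators and multiple intermediate confounders. arXiv:2212.08164.

\bibitem[van der Vaart(1998)]{vdv1998}
van der Vaart, A.~W. (1998) \emph{Asymptotic Statistics}. Cambridge University
Press.

\end{thebibliography}

\appendix

\section{Efficient influence function: Theorem~\ref{theo:eif}}

\begin{proof}
\emph{Step 1: the weights.} On the event in its indicator, each weight is $\pi$,
or a margin of $\pi$, divided by the density of the data:
\begin{equation}\label{eq:ratios}
\alpha_Y=\frac{\pi(z,m,w)}{p(1,a',z,m,w)},\quad
\alpha_Z=\frac{\pi(z,w)}{p(0,a',z,w)},\quad
\alpha_M=\frac{\pi(m,w)}{p(0,a^\star,m,w)},\quad
\alpha_W=\frac{\pi(w)}{p(0,w)}.
\end{equation}
The last three are immediate. The first holds because
$(1-c)/c=p(0,a',z,m,w)/p(1,a',z,m,w)$ and
$p(0,a',z,m,w)\,h=t\,g(a'\mid w)\,\pi$. By (A1), each weight therefore converts
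the $\P$-mean of a function of the variables in its numerator into the
$\Pi$-mean.

\emph{Step 2: the exact identity.} Let $\Pt$ be another distribution satisfying
(A1), and mark its quantities with tildes. Keeping $b,k,v,\theta$ at their values
under $\P$, put
\[
\tilde D=\tilde\alpha_Y(y-b)+\tilde\alpha_Z\int(b-k)\,\tilde p^\star\dd\nu(m)
+\tilde\alpha_M(k-v)+\tilde\alpha_W(v-\theta).
\]
When $\Pt=\P$ this is $D$, since $\int k\,p^\star\dd\nu(m)=v=\int u\,q\dd\nu(z)$.
We compute its two means; integrability is checked in Step~3.

Under $\P$, condition each term on the arguments of its weight. The four terms
vanish because, respectively, $\E(Y-b\mid S=1,a',z,m,w)=0$,
\[
\int(b-k)\,q\dd\nu(z)=0,\qquad
\int(k-v)\,p^\star\dd\nu(m)=0,\qquad
\E(v-\theta\mid S=0)=0.
\]
Thus $\P\tilde D=0$, and in particular $\P D=0$. Under $\Pt$, replace $y$ by its
conditional mean $\tilde b$ and apply Step~1:
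\[
\Pt\tilde D=\tilde\Pi\big\{(\tilde b-b)+(b-k)+(k-v)+(v-\theta)\big\}
=\theta(\Pt)-\theta(\P).
\]
Subtracting gives \eqref{eq:exact}.

\emph{Step 3: the limit.} Take $\dd\Pt=(1+\epsilon f)\dd\P$, with $f$ bounded and
$\P f=0$. Every marginal density of $\Pt$ is that of $\P$ times a factor within
$|\epsilon|\sup|f|$ of one. The weights, $p^\star$ and $\pi$ are ratios of
products of marginal densities. For small $\epsilon$, therefore, (A1) is preserved
and each of them changes by a factor $1+O(\epsilon)$, uniformly in $o$. Hence
$|\tilde D-D|\le C|\epsilon|F$ for a constant $C$, where
\[
F=\alpha_Y|y-b|+\alpha_Z\int|b-k|\,p^\star\dd\nu(m)
+\alpha_M|k-v|+\alpha_W|v-\theta|.
\]
The first term of $F$ is $s|D|$, and $k,v,\theta$ are conditional means of $b$
under $\Pi$. So $\P F\le\P|D|+6\,\Pi|b|<\infty$ by Step~1 and (A2), which also
makes the integrals in Step~2 absolutely convergent. Now \eqref{eq:exact} reads
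\[
\theta(\Pt)-\theta(\P)=\epsilon\,\P(\tilde Df)=\epsilon\,\P(Df)+O(\epsilon^2).
\]
This is \eqref{eq:def}. Since $D\in L^2_0(\P)$, it is the EIF.
\end{proof}

\section{Proposition~\ref{prop:paths}}

\begin{proof}
We pass from dense scores to all scores by a Lipschitz bound, as in
\citet[Lemma~2]{lc2024}; here the bound comes from \eqref{eq:exact}. Let
$\P_\epsilon$ have density $p_\epsilon$ and score $f$. Factoring
$p_\epsilon-p=(\sqrt{p_\epsilon}-\sqrt p)(\sqrt{p_\epsilon}+\sqrt p)$ and using
Cauchy--Schwarz gives $\int|p_\epsilon-(1+\epsilon f)p|\dd\nu=o(\epsilon)$.

Choose $f_0$ bounded with mean zero, and let $\dd\Pt=(1+\epsilon f_0)\dd\P$. Apply
Step~2 of Appendix~A with weights from $\Pt$ and residuals from $\P_\epsilon$.
Where they are undefined, extend weights and regressions by zero and conditional
densities by fixed probability densities. Step~2 is unaffected by these choices.
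Once $|\epsilon|\sup|f_0|\le1/2$, the weights and residuals are bounded, so
$|\tilde D|\le K$ with $K$ independent of $f_0$ and $\epsilon$. Thus
\[
|\theta(\Pt)-\theta(\P_\epsilon)|\le K\int|\tilde p-p_\epsilon|\dd\nu
\le K|\epsilon|\,\P|f-f_0|+o(\epsilon).
\]
Together with Theorem~\ref{theo:eif} for $f_0$, this yields
\[
\limsup_{\epsilon\to0}
\Big|\frac{\theta(\P_\epsilon)-\theta(\P)}{\epsilon}-\P(Df)\Big|
\le(K+\|D\|)\,\|f-f_0\|.
\]
Let $f_0\to f$ in $L^2(\P)$.
\end{proof}

\section{Additional results}

\begin{proof}[Proof of Lemma~\ref{lemma:robust}]
Let $\E_0$ denote the mean over $W$ given $S=0$, and put
\[
\gamma'=\frac{g(a'\mid w)}{g_1(a'\mid w)},\qquad
\gamma^\star=\frac{g(a^\star\mid w)}{g_1(a^\star\mid w)},\qquad
u^\dagger=\int b_1p^\star\dd\nu(m).
\]
Unmarked integrals below are with respect to $\nu(z)$. The four terms of
$D_{\eta_1,\theta}$ have means
\[
\P\{\alpha_{Y,1}(b-b_1)\},\quad
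\E_0\Big\{\gamma'\!\int u_1(q-q_1)\Big\},\quad
\E_0\Big\{\gamma^\star\Big(\int u^\dagger q_1-v_1\Big)\Big\},\quad
\E_0(v_1-v).
\]
By \eqref{eq:ratios},
$\P\{\gamma^\star\alpha_Y(b-b_1)\}=\E_0\{\gamma^\star(v-\int u^\dagger q)\}$.
Subtracting the left side and adding the right gives
\begin{align*}
\P D_{\eta_1,\theta}={}&\P\{(\alpha_{Y,1}-\gamma^\star\alpha_Y)(b-b_1)\}
+\E_0\{(\gamma^\star-1)(v-v_1)\}\\
&+\E_0\int\big\{\gamma'(u_1-u)+(\gamma'-\gamma^\star)u
+\gamma^\star(u-u^\dagger)\big\}(q-q_1).
\end{align*}
It remains to apply Cauchy--Schwarz to each product. By \eqref{eq:param},
$\alpha_{Y,1}$ and $\gamma^\star\alpha_Y$ share the denominator
$g_1(a^\star\mid w)$, so (A3) gives
\[
\|\alpha_{Y,1}-\gamma^\star\alpha_Y\|
\le C\{\|c_1-c\|+\|q_1-q\|+\|r_1-r\|+\|e_1-e\|\}.
\]
The functions $u,\gamma',\gamma^\star$ are bounded, and
$\|\gamma'-1\|+\|\gamma^\star-1\|\le C\|g_1-g\|$. For functions $\psi(w)$ and
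$\varphi(z,w)$ we have $\E_0\psi^2\le\|\psi\|^2/t$ and
$\E_0\int\varphi^2\le\|\varphi\|^2/(t\kappa^2)$. Finally, by $q\ge\kappa$, Jensen's
inequality and the boundedness of $\alpha_Y$,
\[
\kappa\,\E_0\int(u-u^\dagger)^2\le\Pi(b-b_1)^2
=\P\{\alpha_Y(b-b_1)^2\}\le C\|b-b_1\|^2.
\]
Collecting the products gives $C R^+(\eta_1,\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:asymp}]
Condition (A3) implies (A2). Since
$D_{\hat\eta,\hat\theta}=D_{\hat\eta,\theta}-\alpha_W(\hat\theta-\theta)$ and
$\P D=0$, condition (i) gives
\begin{equation}\label{eq:expand}
(\Pn\alpha_W)(\hat\theta-\theta)
=\Pn D+(\Pn-\P)(D_{\hat\eta,\theta}-D)+\P D_{\hat\eta,\theta}+o_P(n^{-1/2}).
\end{equation}
Lemma~19.24 of \citet{vdv1998} states that if random functions $\hat f$ lie in a
$\P$-Donsker class and $\|\hat f-f\|\to0$ in probability for some
$f\in L^2(\P)$, then $(\Pn-\P)(\hat f-f)=o_P(n^{-1/2})$. By (ii), this applies to
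the second term on the right. The third is $o_P(n^{-1/2})$ by
Lemma~\ref{lemma:robust} and (iii). As $\Pn\alpha_W\to1$ in probability, the
central limit theorem and Slutsky's lemma complete the proof.
\end{proof}

\end{document}
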